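\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Rs}{\mathfrak{R}}
\newcommand{\Ra}{\widetilde{\mathfrak{R}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mX}{\mathbf{X}}

\title{On Adversarial Rademacher Complexity over Symmetric Difference Hypothesis Space: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

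\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for robust domain adaptation involve the adversarial Rademacher complexity of the class $\cH\Delta\cH$. For linear models with $\ell_p$-bounded weights, the main theorem of Deng, Gazagnadou, Hong, Mahdavi and Lyu (2023) bounds this complexity above and below in terms of the standard one. We give a short, self-contained proof of the upper bound for every $p$. It needs no covering numbers, chaining or concentration inequalities, and it removes a factor $\sqrt{\log n}$. The whole theorem cannot be proved as stated, because its lower bound is false: we give counterexamples in the plane for every $1<p\le2$. We prove that the stated lower bound does hold when $p=1$ and when $d^{1-2/p}\ge4$, where $d$ is the dimension. For every $p$, the adversarial complexity is at least a quarter of the standard one.
\end{abstract}

\section{Introduction}

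In domain adaptation, a model is trained on one distribution and used on another. The classical theory compares the two distributions through the disagreement of pairs of hypotheses~\cite{bendavid,mansour}. The cost of estimating that disagreement from data is a Rademacher complexity indexed by pairs. Deng et al.~\cite{deng} introduced a version in which an adversary perturbs each input. For linear classifiers the two quantities are as follows.

\begin{definition}[Standard and adversarial complexity over $\cH\Delta\cH$~\cite{mansour,deng}]
Fix $\bx_1,\dots,\bx_n\in\R^d$, $1\le p\le\infty$ and $W,\epsilon>0$. With independent uniform signs $\sigma_i$, set
\begin{align*}
\Rs&:=\frac1n\,\E\sup_{\|\bw\|_p,\|\bw'\|_p\le W}\ \sum_{i=1}^n\sigma_i\,\langle\bw,\bx_i\rangle\langle\bw',\bx_i\rangle,\\
\Ra&:=\frac1n\,\E\sup_{\|\bw\|_p,\|\bw'\|_p\le W}\ \sum_{i=1}^n\sigma_i\min_{\|\bdelta\|_\infty\le\epsilon}\langle\bw,\bx_i+\bdelta\rangle\langle\bw',\bx_i+\bdelta\rangle.
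\end{align*}
\end{definition}

In~\cite{deng} these are written $\Rs_{\hat{\mathcal D}}(f\circ\cH\Delta\cH)$ and $\Rs_{\hat{\mathcal D}}(\tilde f\circ\cH\Delta\cH)$. Theorem~1 of that paper bounds $\Ra-\Rs$ from above by a covering argument. It also asserts a lower bound, which for $p\le2$ reads $\Ra\ge\Rs$.

For a single linear model, the analogous comparison takes a few lines because the inner minimum has a simple closed form~\cite{yin}. For a pair of models the inner problem is an indefinite quadratic program. This raises two questions. \emph{Can the gap be bounded without solving that program and without discretizing the class?} And \emph{must an adversary increase the complexity at all?}

This paper contributes the following.
\begin{itemize}
\item We prove the upper bound of~\cite[Theorem~1]{deng} in a stronger form (Theorem~\ref{thm:gap}). The entire proof is in Appendices~\ref{app:root} and~\ref{app:gap}.
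\item We disprove the lower bound of that theorem for every $1<p\le2$, and for $p$ slightly above $2$ (Theorem~\ref{thm:counter}).
\item We prove the stated lower bound for $p=1$ and for $d^{1-2/p}\ge4$, and give a replacement valid for all $p$ (Theorem~\ref{thm:lower}).
\item We carry the upper bound and the counterexample over to linear regression (Theorem~\ref{thm:reg}).
\end{itemize}

\section{Related Work}

\paragraph{Discrepancy Based Domain Adaptation}
The $\cH\Delta\cH$ discrepancy is due to Ben-David et al.~\cite{bendavid}. Mansour et al.~\cite{mansour} treated general losses through Rademacher complexity. The closest work to ours is~\cite{deng}. We know of no later proof or correction of its main theorem.

\paragraph{Adversarial Rademacher Complexity}
Yin et al.~\cite{yin} and Awasthi et al.~\cite{awasthi} compared adversarial and standard complexities for a single linear model. We borrow from~\cite{yin} the idea of cancelling the adversarial term by changing signs. When the inner problem has no convenient solution, the usual tool is a covering bound~\cite{awasthi,xiao}. Combined with Dudley's chaining, as in~\cite{xiao}, that method would also remove the logarithm from the bound of~\cite{deng}. Our point is that this rate can be reached with neither tool.

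\paragraph{Contraction Inequalities}
The replacement step in our Lemma~\ref{lem:root} is Maurer's proof of the vector contraction inequality~\cite{maurer}, which extends an argument of Meir and Zhang~\cite{meir}. We reproduce it in full. Anthony and Salehzadeh Nobari~\cite{anthony} have applied vector contraction to an adversarial term that is known in closed form. The signed square root that we use is Mazur's map~\cite{mazur}. The estimate we need for it is the classical bound of total variation by Hellinger distance.

\section{Problem Setup}

Vectors and matrices are in bold, $a_+=\max\{a,0\}$, and $\cB_p$ is the unit $\ell_p$ ball. Let $q$ be the conjugate exponent of $p$. As in the proofs of~\cite{deng}, write $\|\mX\|_{q,\infty}=\max_i\|\bx_i\|_q$. We abbreviate
\[
\rho:=\|\mX\|_{q,\infty},\qquad \eta:=\epsilon d^{1/q},\qquad \kappa:=\max\{1,d^{1-2/p}\},
\]
\[
\mS_\sigma:=\sum_i\sigma_i\bx_i\bx_i^\top,\qquad \Lambda:=\frac{W^2}{n}\,\E\|\mS_\sigma\|_2 .
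\]
Every admissible perturbation has $\|\bdelta\|_q\le\eta$, and $\Lambda$ is the value of $\Rs$ at $p=2$. Both complexities are proportional to $W^2$. For $p\ge2$, the inclusions $\cB_2\subseteq\cB_p\subseteq\sqrt\kappa\,\cB_2$ therefore give
\begin{equation}\label{eq:norms}
\Lambda\le\Rs\le\kappa\Lambda .
\end{equation}

In this notation, \cite[Theorem~1]{deng} asserts that for an absolute constant $c$,
\begin{align}
\Ra&\le\Rs+c\,W^2\eta(\eta+\rho)\sqrt{\frac{d\log n}{n}},\tag{U}\label{eq:U}\\
\Ra&\ge\Rs-(\kappa-1)\Lambda.\tag{L}\label{eq:L}
\end{align}
One must take $n\ge2$ in~\eqref{eq:U}, since the single point $\bx_1=0$ has $\Ra>0=\Rs$.

\section{Main Results}

\subsection{Binary Classification Setting}

The upper bound follows from one lemma, which does not involve $p$.

\begin{lemma}[Classes that are Lipschitz in weighted $\ell_1$ norms]\label{lem:root}
Let $T\subset\R^D$ be nonempty and compact, and let $c_{ij}\ge0$. Suppose that $\psi_1,\dots,\psi_n:T\to\R$ and $B\ge0$ satisfy, for all $i$ and all $s,t\in T$,
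\[
|\psi_i(s)-\psi_i(t)|\le\sum_{j=1}^Dc_{ij}|s_j-t_j|,\qquad \sum_{j=1}^Dc_{ij}|t_j|\le B .
\]
Then $\E\sup_{t\in T}\sum_i\sigma_i\psi_i(t)\le B\sqrt{2\pi Dn}$.
\end{lemma}

The proof is in Appendix~\ref{app:root}. We apply the lemma to the difference between the attacked and the clean product.

\begin{theorem}[Gap between adversarial and standard complexity]\label{thm:gap}
For every sample and every $1\le p\le\infty$,
\[
|\Ra-\Rs|\le4\sqrt\pi\,W^2\,\eta(\eta+2\rho)\sqrt{\frac dn}.
\]
In particular, \eqref{eq:U} holds for all $n\ge2$ with $c=18$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. The theorem controls the size of the gap but not its sign. Contrary to~\eqref{eq:L}, the gap can be negative when $p\le2$.

\begin{theorem}[An adversary can decrease the complexity]\label{thm:counter}
Let $d=2$ and $1<p\le2$. For an integer $k$, let $\epsilon=k^{-4}$, and let the sample consist of the point $(2,1)$ and $k^{14}$ copies of $(\epsilon,0)$. Then $\Ra<\Rs$ for all sufficiently large $k$, so~\eqref{eq:L} is false. It is also false for every $p>2$ sufficiently close to $2$.
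\end{theorem}

The proof is in Appendix~\ref{app:counter}. Without an attack, the small points tilt the best pair of models away from the direction favored by $(2,1)$, and this raises the expected supremum. Under attack, each small point becomes a box whose farthest corner lies exactly in the direction $(2,1)$, and the gain disappears.

The argument for~\eqref{eq:L} in~\cite[Appendix~D.3]{deng} has a sign error. It evaluates $\|\mS_\sigma\|_2$ as $\bv^\top\mS_\sigma\bv$, where $\bv$ is a leading unit eigenvector of $\mS_\sigma^2$, and it uses the same $\bv$ for $\sigma$ and $-\sigma$. For one of these two sign vectors the expression equals $-\|\mS_\sigma\|_2$. The following lower bounds do hold.

\begin{theorem}[Corrected lower bounds]\label{thm:lower}
For every sample:
\begin{enumerate}
\item[(a)] If $p=1$, then $\Ra\ge\Rs$.
\item[(b)] If $p=2$, then $\Ra\ge\max\big\{\Rs-\frac{W^2\epsilon^2d}{2\sqrt n},\ \frac12\Rs\big\}$.
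\item[(c)] For every $p$, we have $\Ra\ge\frac14\Rs$.
\end{enumerate}
In particular, \eqref{eq:L} holds if $p=1$ or $d^{1-2/p}\ge4$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Thus the comparison that~\cite{deng} uses to explain the difficulty of robustness transfer is true up to an absolute constant factor.

\subsection{Linear Regression Setting}

For the squared loss, put $\bv=\bw-\bw'$. Let $\Rs_{\rm reg}$ and $\Ra_{\rm reg}$ be the empirical Rademacher complexities of the functions $\langle\bv,\bx\rangle^2$ and $\max_{\|\bdelta\|_\infty\le\epsilon}\langle\bv,\bx+\bdelta\rangle^2$, indexed by $\|\bv\|_p\le2W$.

\begin{theorem}[Linear regression]\label{thm:reg}
For every sample and every $p$,
\[
|\Ra_{\rm reg}-\Rs_{\rm reg}|\le\frac{16\sqrt\pi\,\kappa W^2d}{\sqrt n}\Big(2\epsilon\|\mX\|_{2,\infty}+\sqrt d\,\epsilon^2\Big).
\]
For $p=d=2$, there are a sample and an $\epsilon>0$ with $\Ra_{\rm reg}<\Rs_{\rm reg}$.
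\end{theorem}

The proof is in Appendix~\ref{app:reg}. The first statement implies the upper bound of~\cite[Theorem~2]{deng}, and the second refutes its lower bound.

\subsection{Technical Novelty}

Like~\cite{deng}, we begin the upper bound by subtracting the clean product. Their proof then builds a net, bounds its size, bounds the residual on the net, applies Massart's lemma, estimates the discretization error and chooses a scale. We instead take signed square roots of the parameters. This turns a weighted $\ell_1$ ball into a Euclidean ball, so contraction and Cauchy--Schwarz finish the proof. All we need from the quadratic objective is one partial derivative. The exponent $p$ enters only through H\"older's inequality.

For the lower bound, changing signs cancels only the part of the perturbation that is linear in $\epsilon$. We control the remainder by differentiating in $\epsilon$.

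\section{Conclusion}

The upper bound in the main theorem of~\cite{deng} follows, without its logarithm, from one contraction after a square-root change of variables. The lower bound is false in general, although $\Ra\ge\Rs/4$ always holds. We have not determined the best constant in that inequality. Nor have we determined exactly which pairs $(p,d)$ with $1<d^{1-2/p}<4$ satisfy~\eqref{eq:L}.

\begin{thebibliography}{99}
\bibitem{anthony} M.~Anthony and K.~Salehzadeh Nobari. Generalised eigenvalue geometry of semantic adversarial attacks. arXiv:2606.19212, 2026.
\bibitem{awasthi} P.~Awasthi, N.~Frank, and M.~Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. In \emph{ICML}, pages 431--441, 2020.
\bibitem{bcl} K.~Ball, E.~A. Carlen, and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae}, 115:463--482, 1994.
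\bibitem{bendavid} S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~W. Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 79:151--175, 2010.
\bibitem{deng} Y.~Deng, N.~Gazagnadou, J.~Hong, M.~Mahdavi, and L.~Lyu. On the hardness of robustness transfer: A perspective from Rademacher complexity over symmetric difference hypothesis space. arXiv:2302.12351, 2023.
\bibitem{mansour} Y.~Mansour, M.~Mohri, and A.~Rostamizadeh. Domain adaptation: Learning bounds and algorithms. arXiv:0902.3430, 2009.
\bibitem{maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016. arXiv:1605.00251.
\bibitem{mazur} S.~Mazur. Une remarque sur l'hom\'eomorphie des champs fonctionnels. \emph{Studia Mathematica}, 1:83--85, 1929.
\bibitem{meir} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4:839--860, 2003.
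\bibitem{xiao} J.~Xiao, Y.~Fan, R.~Sun, and Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. \emph{Journal of Machine Learning Research}, 27, 2026. arXiv:2211.14966.
\bibitem{yin} D.~Yin, K.~Ramchandran, and P.~Bartlett. Rademacher complexity for adversarially robust generalization. In \emph{ICML}, pages 7085--7094, 2019.
\end{thebibliography}

\appendix

\section{Useful Lemmas}

\subsection{Proof of Lemma~\ref{lem:root}}\label{app:root}

Let $\phi(a)=\operatorname{sgn}(a)\sqrt{|a|}$. With independent standard Gaussians $\xi_{ij}$, independent of the signs, put
\[
Y_i(t):=\sqrt{2\pi B}\,\sum_j\xi_{ij}\sqrt{c_{ij}}\,\phi(t_j).
\]
We have $|a-b|\le(\sqrt{|a|}+\sqrt{|b|})\,|\phi(a)-\phi(b)|$. Cauchy--Schwarz and $\E|\xi_{11}|=\sqrt{2/\pi}$ therefore give
\[
|\psi_i(s)-\psi_i(t)|\le2\sqrt B\,\Big(\sum_jc_{ij}\big(\phi(s_j)-\phi(t_j)\big)^2\Big)^{1/2}=\E|Y_i(s)-Y_i(t)|.
\]
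Hence, for any fixed continuous $F:T\to\R$,
\begin{align*}
2\,\E\sup_T(F+\sigma_i\psi_i)&=\sup_{s,t}\big[F(s)+F(t)+\psi_i(s)-\psi_i(t)\big]\\
&\le\E\sup_{s,t}\big[F(s)+F(t)+|Y_i(s)-Y_i(t)|\big]=2\,\E\sup_T(F+Y_i).
\end{align*}
The last step drops the absolute value by exchanging $s$ and $t$, and uses that $-Y_i$ has the law of $Y_i$. Conditioning on the other terms, we may thus replace each $\sigma_i\psi_i$ in turn by $Y_i$ without decreasing the expected supremum.

Finally, let $C_j=\sum_ic_{ij}$. The process $\sum_iY_i(t)$ has the law of $\sqrt{2\pi B}\sum_j\xi_j\sqrt{C_j}\,\phi(t_j)$, where $\boldsymbol\xi$ is standard Gaussian in $\R^D$. Since $\sum_jC_j\phi(t_j)^2\le nB$, its expected supremum is at most
\[
\sqrt{2\pi B}\,\sqrt{nB}\;\E\|\boldsymbol\xi\|_2\le B\sqrt{2\pi Dn}.\tag*{\qedsymbol}
\]

\subsection{Monotonicity of maximizers}

The following standard exchange argument is needed only for Theorem~\ref{thm:lower}.

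\begin{lemma}\label{lem:mono}
Let $T$ be a finite ordered set. Let $M_i,h_i:T\to\R$ be such that $M_i(s)>M_i(t)$ implies $h_i(s)\ge h_i(t)$. If $t_\sigma$ is the first maximizer of $\sum_i\sigma_iM_i$, then $\E\sum_i\sigma_ih_i(t_\sigma)\ge0$.
\end{lemma}

\begin{proof}
Fix all signs except $\sigma_i$, and let $t^\pm$ be the value of $t_\sigma$ for $\sigma_i=\pm1$. Adding the two inequalities that express the optimality of $t^+$ against $t^-$, and of $t^-$ against $t^+$, gives $M_i(t^+)\ge M_i(t^-)$. If equality holds, both points maximize both sums, so $t^+=t^-$. In either case $h_i(t^+)\ge h_i(t^-)$.
\end{proof}

The hypothesis holds in particular if $h_i$ takes values in an interval, equals its upper endpoint where $M_i>0$, and equals its lower endpoint where $M_i<0$.

\section{Proofs for Binary Classification}

By homogeneity we take $W=1$ throughout this section.

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

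On the convex set $T=\cB_p\times\cB_p\subset\R^{2d}$, define
\[
\psi_i(\bw,\bw'):=\min_{\|\bdelta\|_\infty\le\epsilon}\Big[\langle\bw,\bx_i+\bdelta\rangle\langle\bw',\bx_i+\bdelta\rangle-\langle\bw,\bx_i\rangle\langle\bw',\bx_i\rangle\Big].
\]
Subadditivity of the supremum and symmetry of the signs give $n|\Ra-\Rs|\le\E\sup_T\sum_i\sigma_i\psi_i$.

For fixed $\bdelta$, the derivative of the bracket in $w_j$ is $x_{ij}\langle\bw',\bdelta\rangle+\delta_j\langle\bw',\bx_i+\bdelta\rangle$. By H\"older's inequality its absolute value is at most
\[
c_{ij}:=\eta|x_{ij}|+\epsilon(\rho+\eta).
\]
The same bound holds for the derivative in $w'_j$. A minimum preserves a common Lipschitz bound, so $\psi_i$ satisfies the first condition of Lemma~\ref{lem:root}, with weight $c_{ij}$ on both $w_j$ and $w'_j$. By H\"older's inequality again,
\[
\sum_jc_{ij}\big(|w_j|+|w'_j|\big)\le2\eta(\eta+2\rho)=:B .
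\]
Lemma~\ref{lem:root} with $D=2d$ gives the stated bound. It implies~\eqref{eq:U} because $8\sqrt{\pi/\log2}<18$.\qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Replacing $(\sigma,\bw')$ by $(-\sigma,-\bw')$ shows that the minimum in the definition of $\Ra$ may be replaced by a maximum. We use this form here and in Appendix~\ref{app:lower}.

Let $\bz=(2,1)$ carry the sign $\sigma_0$, and let $\zeta=\|\bz\|_q^2$. Let $\tau$ be $\epsilon^2$ times the sum of the other $k^{14}$ signs. Then $\tau$ is symmetric and independent of $\sigma_0$, with
\begin{equation}\label{eq:moments}
\E\tau^2=k^{-2},\qquad \E\tau^4\le3k^{-4}.
\end{equation}
Implied constants below depend only on $p$.

\paragraph{Bounding $\Ra$ from above.}
Each small point can be moved anywhere in $\epsilon Q$, where $Q=[0,2]\times[-1,1]$. Put
\[
b=\langle\bw,\bz\rangle\langle\bw',\bz\rangle,\qquad m=\max_{\by\in Q}\langle\bw,\by\rangle\langle\bw',\by\rangle .
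\]
Attacking the single point $\bz$ changes its term by $O(\epsilon)$, uniformly in $(\bw,\bw')$. Hence
\[
n\Ra=\E\sup_{\bw,\bw'}(\sigma_0b+\tau m)+O(k^{-4}).
\]
The box $Q$ contains $0$ and $\bz$, and $\|\by\|_q\le\|\bz\|_q$ on $Q$. So $\max\{0,b\}\le m\le\zeta$, and
\[
b+\tau m\le(1+\tau)m\le\zeta(1+\tau)_+\le\zeta(1+\tau+\tau^4).
\]
For $\sigma_0=-1$, let $\bu=(\bw+\bw')/2$ and $\bv=(\bw-\bw')/2$. The identity $\langle\bw,\by\rangle\langle\bw',\by\rangle=\langle\bu,\by\rangle^2-\langle\bv,\by\rangle^2$ gives $m\le\zeta\|\bu\|_p^2$ and $-b\le\zeta\|\bv\|_p^2$. The uniform convexity inequality of~\cite{bcl} states that, for $1<p\le2$ and all $\bu,\bv$,
\[
\|\bv\|_p^2+(p-1)\|\bu\|_p^2\le\tfrac12\big(\|\bv+\bu\|_p^2+\|\bv-\bu\|_p^2\big).
\]
(For $p=2$ this is the parallelogram law.) Here the right side is at most $1$, so
\[
-b+\tau m\le\zeta\big(\|\bv\|_p^2+|\tau|\,\|\bu\|_p^2\big)\le\zeta\max\Big\{1,\frac{|\tau|}{p-1}\Big\}\le\zeta\Big(1+\frac{\tau^4}{(p-1)^4}\Big).
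\]
Averaging the two cases and using~\eqref{eq:moments} gives $n\Ra\le\zeta+O(k^{-4})$.

\paragraph{Bounding $\Rs$ from below.}
Replace $\bw'$ by $\sigma_0\bw'$. Since $\sigma_0\tau$ has the law of $\tau$, we get $n\Rs=\E\sup(b+\tau w_1w_1')$. Fix $\bw'\in\cB_p$ with $\langle\bw',\bz\rangle=\sqrt\zeta$; this vector has $w_1'>0$. Maximizing over $\bw$ alone gives
\[
n\Rs\ge\E\,\varphi(\tau),\qquad \varphi(s):=\big\|\sqrt\zeta\,\bz+s\,w_1'\be_1\big\|_q .
\]
The function $\varphi$ is convex and smooth near $0$, with $\varphi(0)=\zeta$. Also $\varphi''(0)>0$, because for $\alpha,\beta>0$,
\[
\partial_\alpha^2(\alpha^q+\beta^q)^{1/q}=(q-1)\alpha^{q-2}\beta^q(\alpha^q+\beta^q)^{1/q-2}>0 .
\]
So there are $c_0,s_0>0$, depending only on $p$, such that
\[
\varphi(s)\ge\zeta+\varphi'(0)s+c_0\big(s^2-s^4/s_0^2\big)\qquad\text{for all }s\in\R.
\]
This follows from Taylor's theorem for $|s|\le s_0$ and from convexity for $|s|>s_0$. By~\eqref{eq:moments}, $n\Rs\ge\zeta+c_0k^{-2}-O(k^{-4})$. This exceeds $n\Ra$ for large $k$.

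\paragraph{Exponents above $2$.}
Fix a counterexample for $p=2$, with adversarial complexity $\widetilde\Lambda<\Lambda$. For $p>2$, the inclusion $\cB_p\subseteq\sqrt\kappa\,\cB_2$ gives $\Ra\le\kappa\widetilde\Lambda$. By~\eqref{eq:norms}, the right side of~\eqref{eq:L} is at least $(2-\kappa)\Lambda$. Since $\kappa\to1$ as $p\downarrow2$, \eqref{eq:L} fails for $p$ near $2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For $t=(\bw,\bw')$, let $M_i^\epsilon(t)=\max_{\|\bdelta\|_\infty\le\epsilon}\langle\bw,\bx_i+\bdelta\rangle\langle\bw',\bx_i+\bdelta\rangle$. We use only two kinds of pairs.
\begin{itemize}
\item For $t=(\bw,\pm\bw)$ with $\|\bw\|_p=1$, put $a=|\langle\bw,\bx_i\rangle|$ and $r=\|\bw\|_1$. Then $M_i^\epsilon=(a+\epsilon r)^2$ for the plus sign, and $M_i^\epsilon=-(a-\epsilon r)_+^2$ for the minus sign.
\item For $t=(\be_j,\pm\be_l)$ with $j\ne l$, let $a\ge b$ be the numbers $|x_{ij}|,|x_{il}|$ in order, and put $r=1$. If $M_i^0\ge0$, then $M_i^\epsilon=(a+\epsilon)(b+\epsilon)$. Otherwise $M_i^\epsilon$ equals $-(a-\epsilon)(b-\epsilon)$ for $\epsilon\le b$, and $(a+\epsilon)(\epsilon-b)$ for $\epsilon\ge b$.
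\end{itemize}
Away from the breakpoints, these formulas show that $g_i:=\epsilon^{-2}\big(\epsilon\,\partial_\epsilon M_i^\epsilon-M_i^\epsilon+M_i^0\big)$ satisfies
\begin{equation}\label{eq:g}
g_i=r^2\ \text{ if }M_i^\epsilon>0,\qquad g_i=-r^2\ \text{ if }M_i^\epsilon<0,\qquad g_i\in[-r^2,0]\ \text{ if }M_i^\epsilon=0 .
\end{equation}

\paragraph{Differentiating in $\epsilon$.}
Let $T$ be a finite ordered set of such pairs, closed under negating $\bw'$. Define
\[
G(\epsilon)=\E\max_{t\in T}\sum_i\sigma_iM_i^\epsilon(t),\qquad H(\epsilon)=\frac{G(\epsilon)-G(0)}{\epsilon}.
\]
Then $G(\epsilon)\le n\Ra$. Each sum is continuous and piecewise quadratic in $\epsilon$, with finitely many pieces. The same is therefore true of $G$, and the first maximizer $t_\sigma$ is locally constant outside a finite set of values of $\epsilon$. Since $G(0)\ge\E\sum_i\sigma_iM_i^0(t_\sigma)$, for all but finitely many $\epsilon>0$ we get
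\begin{equation}\label{eq:H}
H'(\epsilon)=\frac{\epsilon G'(\epsilon)-G(\epsilon)+G(0)}{\epsilon^2}\ge\E\sum_i\sigma_ig_i(t_\sigma).
\end{equation}

Moreover $H(0+)\ge0$. To see this, choose maximizers $s_\sigma$ at $\epsilon=0$ so that $s_{-\sigma}$ is $s_\sigma$ with $\bw'$ negated. Then $G(\epsilon)\ge\E\sum_i\sigma_iM_i^\epsilon(s_\sigma)$, with equality at $0$. The right derivative of $M_i^\epsilon$ at $0$ is $2ar$ or $a+b$, and is unchanged when $\bw'$ is negated. So the contributions of $\sigma$ and $-\sigma$ to the derivative of this lower bound cancel.

\paragraph{Case I: $p=1$.}
Take $T=\{(\be_j,\pm\be_l):1\le j,l\le d\}$. A bilinear form on $\cB_1\times\cB_1$ is maximized at a pair of vertices, so $G(0)=n\Rs$. Here $r=1$ throughout, so by~\eqref{eq:g} Lemma~\ref{lem:mono} applies with $h_i=g_i$. Then~\eqref{eq:H} gives $H'\ge0$, hence $H\ge0$. This proves (a).

\paragraph{Case II: general $p$.}
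For each $\sigma$, choose $\bw_\sigma$ maximizing $|\bw^\top\mS_\sigma\bw|$ subject to $\|\bw\|_p=1$. Let $T$ consist of the pairs $(\bw_\sigma,\pm\bw_\sigma)$. Then $G(0)=\E\max_{\cB_p}|\bw^\top\mS_\sigma\bw|$, which equals $n\Rs$ when $p=2$. For every $p$ it is at least $n\Rs/2$, because $\bw^\top\mS_\sigma\bw'=\bu^\top\mS_\sigma\bu-\bv^\top\mS_\sigma\bv$ with $\bu,\bv=(\bw\pm\bw')/2\in\cB_p$.

Let $L=d^{1/q}$, so that $r\le L$, and let $\mu=\E(\sum_i\sigma_i)_+\le\sqrt n/2$. Define $\nu(t)=L^2-r^2$ on plus pairs and $\nu(t)=r^2$ on minus pairs. Note that $M_i^\epsilon>0$ exactly on plus pairs. By~\eqref{eq:g}, $h_i=g_i+\nu$ lies in $[0,L^2]$, equals $L^2$ where $M_i^\epsilon>0$, and vanishes where $M_i^\epsilon<0$. Lemma~\ref{lem:mono} and~\eqref{eq:H} give
\[
H'(\epsilon)\ge-\E\Big[\nu(t_\sigma)\sum_i\sigma_i\Big]\ge-L^2\mu .
\]
Integrating, we obtain
\begin{equation}\label{eq:additive}
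n\Ra\ge G(\epsilon)\ge G(0)-\eta^2\mu .
\end{equation}

Next, the pair $t^*$ with $\bw=\bw'=d^{-1/p}(1,\dots,1)$ has $M_i^\epsilon(t^*)\ge\eta^2$ for all $i$. Use $t^*$ when the sum of the signs is positive, and the zero pair otherwise. By symmetry $\E[\sigma_i\mathbf 1\{\sum_l\sigma_l>0\}]=\mu/n$, so $n\Ra\ge\eta^2\mu$. Adding this to~\eqref{eq:additive} gives $2n\Ra\ge G(0)$. This inequality and~\eqref{eq:additive} prove (b) and (c).

Finally, if $\kappa\ge4$, then~\eqref{eq:norms} and (c) give $\Rs-(\kappa-1)\Lambda\le\Rs/\kappa\le\Ra$, which is~\eqref{eq:L}.\qed

\section{Proofs for Linear Regression}\label{app:reg}

\subsection{Proof of the bound in Theorem~\ref{thm:reg}}

By homogeneity take $W=1/2$, so that $\bv\in\cB_p$. The attacked loss minus the clean loss is $-\psi_i(\bv,-\bv)$, with $\psi_i$ as in Appendix~\ref{app:gap}. The estimate proved there gives
\[
|\Ra_{\rm reg}-\Rs_{\rm reg}|\le4\sqrt\pi\,\eta(\eta+2\rho)\sqrt{d/n}.
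\]
Now substitute $\eta\le\epsilon\sqrt{\kappa d}$ and $\rho\le\sqrt\kappa\,\|\mX\|_{2,\infty}$.\qed

\subsection{Proof of the counterexample in Theorem~\ref{thm:reg}}

Keep $W=1/2$, and put $\theta=10^{-3}$, $\gamma=1-\theta$ and $\bz^\perp=(-1,2)$. Add the point $\sqrt\gamma\,\bz^\perp$, with sign $\sigma'$, to the sample of Theorem~\ref{thm:counter}. Keep $\sigma_0$ and $\tau$ as in Appendix~\ref{app:counter}. Write $\bv=(\alpha\bz+\beta\bz^\perp)/\sqrt5$ with $\alpha^2+\beta^2\le1$. Up to $O(k^{-4})$, the adversarial sum is
\[
J=5\sigma_0\alpha^2+5\gamma\sigma'\beta^2+\tau m,\qquad m=(2|v_1|+|v_2|)^2\in[5\alpha^2,5].
\]

Suppose first that $|\tau|\le\theta$. If $\sigma_0=1$, then $J\le5\gamma+(\theta+\tau)m\le5+5\tau$. For $\sigma_0=-1$, note that $\sqrt m$ is a norm of $\bv$ bounded by $\sqrt5\|\bv\|_2$, and that $m=16/5$ at $\bz^\perp/\sqrt5$. Hence $|m-\frac{16}5\beta^2|\le10|\alpha|$, and
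\[
J\le-5\alpha^2+10|\tau\alpha|+\beta^2\big(5\gamma\sigma'+\tfrac{16}5\tau\big)\le5\tau^2+\big(5\gamma+\tfrac{16}5\tau\big)\mathbf 1\{\sigma'=1\}.
\]
For $|\tau|>\theta$ the same bounds hold after adding $O(\tau^4)$, since $|J|\le5+5|\tau|$. With $A=(10+5\gamma)/4$, the moments~\eqref{eq:moments} give
\[
n\Ra_{\rm reg}\le A+\tfrac52k^{-2}+O(k^{-4}).
\]

Without the attack, the supremum is convex in $\tau$ for each choice of $(\sigma_0,\sigma')$. Its mean is therefore at least its value at $\tau=0$. These four values are $5,5,5\gamma,0$, with average $A$. For $\sigma_0=\sigma'=1$, the supremum is the largest eigenvalue of
\[
\begin{pmatrix}5+4\tau/5&-2\tau/5\\-2\tau/5&5\gamma+\tau/5\end{pmatrix}.
\]
This eigenvalue is analytic near $\tau=0$, with quadratic coefficient $(2/5)^2/(5\theta)=32$, and it grows at most linearly. So it equals $5+\frac45\tau+32\tau^2+c_1\tau^3+O(\tau^4)$ on all of $\R$, for some constant $c_1$. The odd moments of $\tau$ vanish, so
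\[
n\Rs_{\rm reg}\ge A+8k^{-2}-O(k^{-4}).
\]
This exceeds $n\Ra_{\rm reg}$ for large $k$.\qed

\end{document}
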